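# Backtracking Can Destroy the Convergence of Proximal Variable Smoothing on Semialgebraic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bounded runs of gradient descent on a smooth semialgebraic function converge, with small fixed stepsizes as well as with Armijo backtracking. We ask whether the stepsize rule is equally harmless in the proximal variable smoothing algorithm of Kume and Yamada, and show that it is not. For every schedule $\mu_n=\tau n^{-1/\alpha}$ with $\alpha>1$ and all backtracking parameters, we construct a semialgebraic problem in four variables and an open set of initial points. With diminishing stepsizes, every run from this set converges. With backtracking, almost every run is bounded and has a whole circle of cluster points. We also determine when the decay rate alone guarantees convergence under diminishing stepsizes: it does so for all nonincreasing $\mu_n\asymp n^{-1/\alpha}$ if and only if $\alpha<2$.

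**Index Terms**—Variable smoothing, Moreau envelope, backtracking, semialgebraic optimization, Kurdyka–Łojasiewicz inequality

## I. Introduction

Sparse and robust estimators are often defined by applying a nonsmooth penalty to a smooth transformation of the unknown signal. Kume and Yamada [1] treat such models in the following form.

**Problem I.1.** Let $\mathcal X,\mathcal Z$ be Euclidean spaces. Minimize $F+\phi$ over $\mathcal X$, where $F:=h+g\circ\mathfrak S$ and

1. $\phi$ is proper, lower semicontinuous and convex;
2. $h:\mathcal X\to\mathbb R$ and $\mathfrak S:\mathcal X\to\mathcal Z$ are $C^1$, with Lipschitz derivatives on $\operatorname{dom}\phi$;
3. $g:\mathcal Z\to\mathbb R$ is $L_g$-Lipschitz and $\eta$-weakly convex;
4. $g$ and $\phi$ have computable proximity operators, and $F+\phi$ is bounded below.

We call an instance *semialgebraic* if $h,g,\mathfrak S,\phi$ have semialgebraic graphs.

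At iteration $n$, the algorithm of [1] replaces $g$ by its Moreau envelope of index $\mu_n\searrow0$ and takes one proximal gradient step. The stepsize is either a diminishing one of order $\mu_n$ or the result of backtracking. Both rules receive the same subsequential guarantee in [1], and backtracking is much faster in the reported experiments.

For a fixed smooth semialgebraic cost, the Kurdyka–Łojasiewicz (KL) inequality upgrades such guarantees to convergence of the whole bounded sequence, with or without a line search [3], [4]. This suggests the following question.

> On a semialgebraic instance, can the choice between the two stepsize rules decide whether the iterates converge?

Our main result, Theorem III.1, shows that it can. The theorem covers every schedule for which [1] proves a rate, and all line search parameters, including those used in its experiments. A simpler version of the construction, together with a convergence theorem, identifies the critical decay exponent for diminishing stepsizes. Table I summarizes the results.

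**Table I.** Do all bounded runs on semialgebraic instances converge? A schedule has *jumps* if $\liminf\mu_{n+1}/\mu_n<1$.

| Stepsizes | Schedule | Answer | Result |
|---|---|---|---|
| Backtracking | $\tau n^{-1/\alpha}$, any $\alpha>1$ | No | Thm. III.1 |
| Backtracking | any schedule with jumps | No | Thm. III.2 |
| Diminishing | jumps and $\sum\mu_n^2=\infty$ | No | Thm. III.2 |
| Diminishing | $\sum\mu_n/\sqrt n<\infty$ | Yes | Thm. III.3 |

**Related works on convergence of the iterates:** Böhm and Wright [2] analyzed variable smoothing for weakly convex $g$ and linear $\mathfrak S$. The extension of [1] to a nonmonotone line search [8] again has a subsequential guarantee.

The closest positive results are due to Tao [5] and to Xu, Li and Pong [6]. Tao proves finite length for a full-splitting scheme with definable data, a linear inner map and smoothing parameters $(n+n_0)^{-\beta}$, $1/2<\beta\le1$ [5, Thm. 6.1]. Xu, Li and Pong analyze the method of [2] in a KL framework. Theorem III.3 is a counterpart of these results for Problem I.1.

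Tao also gives counterexamples for full-splitting methods [7]. Other nonconvergent examples use nontame functions [3], [11] or mini-batch sampling [10]. We know of no earlier semialgebraic counterexample for the algorithm of [1], and none for a smoothing method in which the line search is the cause.

Our construction borrows the picture of a ratchet from physics [12]. The use of almost every stepsize to control exceptional initial points follows [13]. The curve argument in Appendix D goes back to Kurdyka [14].

**Notation:** We write $s_+:=\max\{s,0\}$. Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the instance and the run. They, and all $o(\cdot)$ terms, are uniform in the trial stepsize. Asymptotic estimates are asserted for all large $n$.

## II. Preliminary on Proximal Variable Smoothing

### A. Smoothed Surrogate and Stepsize Rules

For $0<\mu\le(2\eta)^{-1}$, let
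$$
{}^{\mu}g(z):=\min_{z'}\Big(g(z')+\frac{\|z'-z\|^2}{2\mu}\Big),\qquad F^{\langle\mu\rangle}:=h+{}^{\mu}g\circ\mathfrak S .
$$
For convex $g$, every $\mu>0$ is allowed. As in [1], we assume that $\nabla F^{\langle\mu\rangle}$ is Lipschitz on $\operatorname{dom}\phi$ with constant $L_\mu=\varpi_1+\varpi_2/\mu$, where $\varpi_1\ge0$ and $\varpi_2>0$. This holds whenever $\mathfrak S$ is Lipschitz [1, Exm. II.7].

A *schedule* is a nonincreasing sequence of such indices with $\mu_n\to0$ and $\sum\mu_n=\infty$. Put $F_n:=F^{\langle\mu_n\rangle}$. Starting from $x_1\in\operatorname{dom}\phi$, the algorithm is
$$
x_{n+1}=\operatorname{prox}_{\gamma_n\phi}\big(x_n-\gamma_n\nabla F_n(x_n)\big).\tag{1}
$$
With $d_n:=\|x_{n+1}-x_n\|$ and a fixed $c\in(0,1)$, the stepsize must satisfy the Armijo condition
$$
(F_n+\phi)(x_{n+1})\le(F_n+\phi)(x_n)-c\,d_n^2/\gamma_n.\tag{2}
$$
There are two rules.

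- **Case (I), diminishing:** $\gamma_n=2(1-c)/L_{\mu_n}$.
- **Case (II), backtracking:** $\gamma_n$ is the first of $\gamma_{\rm init},\rho\gamma_{\rm init},\rho^2\gamma_{\rm init},\dots$ that satisfies (2), where $\rho\in(0,1)$.

### B. Energy and Cluster Points

**Fact II.1** ([1, Fact II.5, Exms. III.1–III.2, Prop. III.6]; for (c) also [17, Thm. 10.9]).

(a) If $\mu'\le\mu$, then $F^{\langle\mu\rangle}\le F^{\langle\mu'\rangle}\le F^{\langle\mu\rangle}+L_g^2(\mu-\mu')$. This includes $F^{\langle0\rangle}:=F$.

(b) Both rules satisfy (2) and, for some $a_0,\bar\gamma>0$ independent of $x_1$,
$$
a_0\mu_n\le\gamma_n\le\bar\gamma.\tag{3}
$$

(c) For bounded stepsizes, if $x_n\to\bar x$ and $d_n/\gamma_n\to0$ along a subsequence, then $\bar x$ is *stationary*: the limiting subdifferential of $F+\phi$ at $\bar x$ contains $0$.

By (a) and (2), the energy $E_n:=(F_n+\phi)(x_n)+L_g^2\mu_n$ satisfies
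$$
c\,d_n^2/\gamma_n\le E_n-E_{n+1},\qquad E_n\ge\inf(F+\phi).\tag{4}
$$
A standard trapping argument removes the selection of a subsequence in [1, Thm. III.8].

**Lemma II.2.** Under (1)–(3), every cluster point of $(x_n)$ is stationary.

*Proof.* Suppose a cluster point $\bar x$ is not stationary. By Fact II.1(c), there are $r,\delta>0$ such that $d_n/\gamma_n\ge\delta$ for all large $n$ with $\|x_n-\bar x\|\le r$. For these $n$ we have $\delta^2\gamma_n\le\delta d_n\le d_n^2/\gamma_n$, and the last sequence is summable by (4). Hence the run never leaves this ball after a sufficiently late visit within distance $r/2$ of $\bar x$. Then $\sum\gamma_n<\infty$, contradicting (3). ∎

## III. Convergence of the Whole Sequence

### A. Nonconvergence Caused by Backtracking

**Theorem III.1.** Let $\alpha>1$, $\tau>0$, $\gamma_{\rm init}>0$ and $c,\rho\in(0,1)$, and let $\mu_n=\tau n^{-1/\alpha}$. There is a semialgebraic instance of Problem I.1 with Lipschitz $\mathfrak S$ and
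$$
\mathcal X=\mathbb R^4,\qquad \phi=0,\qquad g(z)=(z_1)_++(z_2)_++(z_3)_+,
$$
and a nonempty open set $U\subset\mathbb R^4$, such that:

(a) in Case (I), $(x_n)$ converges for every $x_1\in U$;

(b) in Case (II), for Lebesgue almost every $x_1\in U$, the sequence $(x_n)$ is bounded and its cluster points form a circle of positive radius, consisting of global minimizers of $F$.

*Proof.* See Appendix B. ∎

### B. The Critical Decay Rate for Diminishing Stepsizes

**Theorem III.2.** For every schedule with jumps and all stepsize parameters, there are a semialgebraic instance with $\mathcal X=\mathbb R^3$, $\phi=0$, $g=|\cdot|$ and Lipschitz $\mathfrak S$, and a nonempty open set $U$, with the following property. For every $x_1\in U$, the sequence $(x_n)$ is bounded and has a circle of cluster points

(a) in Case (I), provided that $\sum\mu_n^2=\infty$;

(b) in Case (II), with no further condition.

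*Proof.* See Appendix C. ∎

**Theorem III.3.** Consider a semialgebraic instance and a schedule with $\sum\mu_n/\sqrt n<\infty$. Let the stepsizes satisfy (2) and $\gamma_n\asymp\mu_n$. If $(x_n)$ is bounded, then $\sum d_n<\infty$ and $(x_n)$ converges to a stationary point.

*Proof.* See Appendix D. ∎

**Corollary III.4.** Let $\alpha\ge1$. In Case (I), bounded runs converge for all semialgebraic instances and all schedules $\mu_n\asymp n^{-1/\alpha}$ if and only if $\alpha<2$.

*Proof.* For $\alpha<2$, use Theorem III.3. For $\alpha\ge2$, apply Theorem III.2(a) to $\mu_n=2^{-\lfloor\log_2n\rfloor/\alpha}$. ∎

**Remark III.5.** Jumps arise when the smoothing index is held constant on epochs of doubling length, a device used for example in [9]. They also arise when $\tau n^{-1/3}$ is rounded to a fixed number of significant digits. For $\alpha<2$, the failure in Theorem III.1 has a simple remedy. Starting each line search from $\gamma_{\rm init}\mu_n$ gives $\gamma_n\asymp\mu_n$, so Theorem III.3 applies without knowledge of $L_\mu$.

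## IV. A Semialgebraic Ratchet

### A. Construction

Write $x=(p,y,u)\in\mathbb R^2\times\mathbb R\times\mathbb R$. If $p\ne0$ has polar angle $\theta$, put
$$
t=A(\theta):=\frac1{4\sqrt2}\int_0^\theta\max\{|\cos s|,|\sin s|\}\,ds .
$$
Then $A(\theta+2\pi)=A(\theta)+1$, and $A'$ is Lipschitz with values in $[1/8,1]$. The fractional part of $t$ is piecewise affine in $p/\|p\|$, so it is semialgebraic in $p$.

Let $\chi(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Fix rationals $2<k\le m$, put $j:=(k+m)/2$, and fix $\nu\in(0,1]$ and $\varepsilon\in(0,1/2]$. For $0\le t<1$ and $0<y\le1/10$, define
$$
P(t,y):=\varepsilon y^m\Big[\chi\Big(\frac{t/y-3}{\nu}\Big)-t\Big],\qquad
W(t,y):=y^j\Big[1-\chi\Big(\frac ty-1\Big)+\chi\Big(\frac ty-5\Big)\Big].
$$
Extend both $1$-periodically in $t$, and by zero to $y\le0$. They are $C^1$, and for a constant $C_0=C_0(k,m,\nu)$,
$$
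\|\nabla^iP\|\le C_0\varepsilon y^{m-i},\qquad\|\nabla^iW\|\le C_0y^{j-i}\qquad(i=1,2),\tag{5}
$$
where second derivatives are taken almost everywhere. With $t$ read modulo $1$, three regions matter:

- the *ramp* $3y\le t\le(3+\nu)y$, off which $\partial_tP=-\varepsilon y^m$;
- the *closed zone* $2y<t<5y$, on which $W=0$;
- the *open zone* $6y<t<1+y$, on which $W=y^j$.

With the cutoff $\beta:=\chi(2\|p\|-1)\chi(2-20y)$, the *full instance* is
$$
h:=\beta\,(P-y_+^k/2),\qquad\mathfrak S:=(\beta y_+^k,\ u-\beta W,\ -u-\beta W),\qquad g(z):=\sum_{i=1}^3(z_i)_+,
$$
with $\phi=0$. Products are understood to be zero where $\beta=0$.

The *reduced instance* drops $u$ and the last two components of $\mathfrak S$. Its remaining component is nonnegative, so we may take $g=|\cdot|$ without changing $F^{\langle\mu\rangle}$.

By (5), $h$ and $\mathfrak S$ are Lipschitz with Lipschitz derivatives. They are also semialgebraic. Moreover,
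$$
F=\beta\,(y_+^k/2+P)+(|u|-\beta W)_+\ge0,
$$
with equality when $y=u=0$. Hence both are instances of Problem I.1.

### B. The Iteration in Coordinates

Let $\psi(s):=\int_0^s\min\{r_+,1\}\,dr$. The Moreau envelope of $(\cdot)_+$ is $\mu\psi(\cdot/\mu)$. On $\Omega:=\{\|p\|>1,\ 0<y<1/20\}$ we therefore have
$$
F^{\langle\mu\rangle}=V_\mu(y)+P(t,y)+\mu\psi\Big(\frac{|u|-W}{\mu}\Big),\qquad V_\mu(y):=\mu\psi(y^k/\mu)-y^k/2.\tag{6}
$$
Let $S_\mu:=V_\mu+P$, and let $B_\mu$ be the last term of $F^{\langle\mu\rangle}$. Uniformly in $\mu$, and in either of the coordinates $(p,y)$ or $(t,y)$,
$$
\|\nabla S_\mu\|=O(y^{k-1}),\qquad\|\nabla^2S_\mu\|=O(y^{k-2}).\tag{7}
$$
Put
$$
z_n:=y_n^k/\mu_n,\qquad \xi_n:=|\partial_uF_n(x_n)|\in[0,1],\qquad v_n:=\|\nabla_{p,y}F_n(x_n)\|,
$$
with $\xi_n:=0$ in the reduced instance. Then $v_n=O(y_n^{k-1})$, and
$$
y_{n+1}=y_n-k\gamma_ny_n^{k-1}\Big(\min\{z_n,1\}-\frac12+e_n\Big),\qquad|e_n|\le C_0\big(\varepsilon y_n^{m-k}+\xi_ny_n^{j-k}\big).\tag{8}
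$$
We call $x_n-\gamma\nabla F_n(x_n)$, for $0\le\gamma\le\bar\gamma$, a *trial point*.

**Lemma IV.1.** Take the full instance with $m>k$, or the reduced instance with $C_0\varepsilon\le1/4$. Given a schedule and $\bar\gamma$, there is $y_*>0$ such that the following hold for every run satisfying (1)–(3) that starts in $U:=\{\|p\|>1,\ 0<y<y_*\}$.

(a) All trial points lie in $\Omega$, and $y_n\to0$. The coordinates $(t,y)$ of a trial point differ from $(t_n,y_n)$ by $o(y_n)$.

(b) $\|p_n\|$ is nondecreasing and bounded. Lifting $t_n$ continuously to $\mathbb R$ along the steps, we have
$$
t_{n+1}=t_n-\kappa_n\gamma_n\partial_tF_n(x_n),\qquad 0<\inf_i\kappa_i\le\kappa_n\le1.\tag{9}
$$

(c) If $\sup t_n=\infty$, then the cluster points of $(p_n)$ fill the circle of radius $\lim\|p_n\|$.

*Proof.* See Appendix A. ∎

**Remark IV.2** (Informal mechanism). The variable $y$ follows $(\mu/2)^{1/k}$, so the ramp slowly moves backward. The slope of $P$ drives $t$ forward until it reaches the ramp. With long steps, the ramp would then carry $t$ along with it, and the run would converge.

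Near the ramp, however, $W=0$, and $u$ lies in a valley of curvature $1/\mu$. The line search then cuts the common stepsize to order $\mu$. As a result $t$ almost stops, and the ramp passes underneath it. On the far side the valley opens, long steps return, and $t$ makes another lap. In Theorem III.2, a jump of $\mu$ moves the ramp quickly enough to have the same effect.

## V. Conclusion

Semialgebraicity, boundedness and the Armijo condition do not force proximal variable smoothing to converge. Switching from diminishing stepsizes to backtracking can turn a convergent run into one that circles forever. Under diminishing stepsizes, $n^{-1/2}$ is the critical order for guarantees that depend only on the size of $\mu_n$.

The examples are engineered and have nonisolated minimizers, so they do not conflict with the practical speed of backtracking. We have not treated backtracking with $\mu_n=\tau/n$, or Case (I) on general instances with the exact power schedule and $\alpha\ge2$. A logarithmic gap also remains between the conditions of Theorems III.2(a) and III.3.

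## Appendix A: Proof of Lemma IV.1

Choose $\bar y<1/40$ so small that $k\bar\gamma\bar y^{k-2}\le1/2$, and that $y_n\le\bar y$ implies $|e_n|\le1/4$. Suppose $x_n\in\Omega$ and $y_n\le\bar y$. By (8), every trial point has $y\in[y_n/2,2y_n]$. Since $\nabla_pF_n(x_n)\perp p_n$, it also has $\|p\|\ge\|p_n\|$. Thus it lies in $\Omega$.

Choose $n_0$ with $\mu_{n_0}\le(\bar y/2)^k$, and set $y_*:=2^{-n_0}\bar y$. Then $y_n\le\bar y$ for $n\le n_0$. Afterwards, $y$ can increase only if $z_n<1$, which forces $y_n\le\bar y/2$. Hence $y_n\le\bar y$ for all $n$.

Fix $a>0$. For large $n$, the inequality $y_n\ge a$ implies $z_n\ge1$, and so $y_{n+1}\le y_n-\gamma_na^{k-1}/4$. Since $\sum\gamma_n=\infty$, we get $\limsup y_n\le2a$. Thus $y_n\to0$. The rest of (a) follows from $v_n=O(y_n^{k-1})$ and $k>2$.

Orthogonality gives $\|p_{n+1}\|^2=\|p_n\|^2+\|p_{n+1}-p_n\|^2$, and $\sum d_n^2<\infty$ by (3) and (4). So $\|p_n\|$ is bounded. The polar angle changes by
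$$
-\arctan\big(\gamma_nA'(\theta_n)\,\partial_tF_n(x_n)/\|p_n\|^2\big).
$$
The argument of $\arctan$ is bounded and $1/8\le A'\le1$, which gives (9). Finally, (c) holds because $t_{n+1}-t_n\to0$. ∎

## Appendix B: Proof of Theorem III.1

Since $\alpha>1$, we can choose rationals $k>2$ and $m$, and $\nu\in(0,1]$, with
$$
2k-2<k\alpha,\qquad k\alpha-k+2<m<k\alpha,\qquad 1+\nu/3<\rho^{-1/(3k)}.\tag{B.1}
$$
For $\alpha=3$, one may take $(k,m)=(5,13)$. These conditions imply $m>j>k$. We use the full instance with $\varepsilon=1/2$.

Replacing $h,\mathfrak S$ by $h(\lambda\,\cdot),\mathfrak S(\lambda\,\cdot)$ multiplies all stepsizes by $\lambda^2$ in the variable $\lambda x$, and preserves (2). It therefore suffices to prove (b) for one initial stepsize $\Gamma\in(1/2,1)$, and (a) for all Armijo stepsizes $\gamma_n\asymp\mu_n$. After choosing $\Gamma$, we take $U$ from Lemma IV.1, with $\bar\gamma\ge\Gamma$ valid for both rules.

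**Step 1: choice of $\Gamma$.** For almost every $\Gamma\in(1/2,1)$,
$$
|1-\Gamma\rho^l/\mu_n|\ge n^{-2}\quad\text{for all integers }l\ge0\text{ and all large }n.\tag{B.2}
$$
Indeed, for a given $n\ge2$, the excluded intervals have centers $\mu_n\rho^{-l}$ and relative radius $n^{-2}$. Those that meet $(1/2,1)$ have total length $O(n^{-2})$, so the Borel–Cantelli lemma applies.

Each $\nabla F_n$ is Lipschitz, hence differentiable almost everywhere. At each point of differentiability, $I-\Gamma\rho^l\nabla^2F_n$ is singular for at most four values of $\Gamma$. By Fubini's theorem, for almost every $\Gamma$, each map $\mathrm{Id}-\Gamma\rho^l\nabla F_n$ has a nonsingular derivative almost everywhere. By the area formula [16], its preimages of null sets are null.

Fix $\Gamma$ with both properties. There are only countably many finite sequences of backtracking stepsizes. Hence in Case (II), for almost every $x_1$,
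$$
u_n\ne0\quad\text{for all }n.\tag{B.3}
$$

**Step 2: $y$ tracks the schedule.** Steps 2 and 3 use only (2) and (3), so they apply to both rules.

We have $e_n\to0$, and by (8) the increments of $\log z_n$ tend to zero. Fix $\delta\in(0,1/2)$. If $z_n\le1/2-\delta$, then $y$ increases, so the increment is at least $\log(\mu_n/\mu_{n+1})\asymp1/n$. If $z_n\ge1/2+\delta$, then $y_n\gtrsim\mu_n^{1/k}$, and the increment is at most
$$
-c_\delta\,n^{-(2k-2)/(k\alpha)}+1/n
$$
for some $c_\delta>0$. By (B.1), this is eventually negative and is not summable. Consequently $z_n\to1/2$, that is,
$$
y_n=(1+o(1))(\mu_n/2)^{1/k},\qquad n\asymp y_n^{-k\alpha}.\tag{B.4}
$$

**Step 3: the energy in $u$ is small.** Let $b_n:=B_{\mu_n}(x_n)/\mu_n$, so that $\xi_n^2=\min\{1,2b_n\}$. By (7), one step changes $S_{\mu_n}$ by $O(y_n^{2k-2})=o(\mu_n)$. Also $\psi(rs)\le r^2\psi(s)$ for $r\ge1$. Thus (2) and (3) give
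$$
b_{n+1}\le(1+1/n)^2\big(b_n-ca_0\min\{1,2b_n\}+o(1)\big).
$$
By (4), $b_n=O(1/\mu_n)=o(n)$. Hence $b_{n+1}\le b_n-ca_0\min\{1,2b_n\}+o(1)$, which forces $b_n\to0$. Writing $W_n:=W(t_n,y_n)$, we obtain
$$
\xi_n=(|u_n|-W_n)_+/\mu_n\to0,\qquad u_n\to0.\tag{B.5}
$$
Moreover, $0\le E_n=O(\mu_n)$, so (4) yields
$$
\sum_{i\ge n}\gamma_i\xi_i^2=O(\mu_n).\tag{B.6}
$$

We can now prove (a). By (5) and (9),
$$
|t_{n+1}-t_n|\lesssim\gamma_n\big(y_n^{m-1}+\xi_ny_n^{j-1}\big)\lesssim\gamma_n\big(y_n^{m-1}+\xi_n^2\big).
$$
If $\gamma_n\asymp\mu_n$, this is summable by (B.4), (B.6) and $k+m-1>k\alpha$. So $t_n$, $\|p_n\|$, $y_n$ and $u_n$ all converge.

From now on we consider a run of Case (II) that satisfies (B.3). A superscript $+$ denotes evaluation at a trial point, with the index $\mu_n$.

**Step 4: the open zone permits many full steps.** We claim that *if all trial points lie in the open zone for all large $n$, then $\sum\gamma_ny_n^m=\infty$.*

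In this zone $\partial_tF_n=-y^m/2$, so $v_n\gtrsim y_n^m$. Call an index $n$ *full* if $\gamma_n=\Gamma$, *long* if $\gamma_n\xi_n\ge\rho y_n^j$, and *ordinary* if it is neither.

A trial step with $\gamma\xi_n\le y_n^j=W_n$ does not change the sign of $u$. By (5) and (B.5), it satisfies
$$
|u^+|-W^+\le(\mu_n-\gamma)\xi_n+O(\gamma v_ny_n^{j-1}).\tag{B.7}
$$
Let $n$ be ordinary. The trial step $\gamma=\gamma_n/\rho$ was rejected, and (B.7) applies to it. Using $\psi(s)\le s_+^2/2$, $y_n^{2j-2}/\mu_n\asymp y_n^{m-2}\to0$ and (7), we find
$$
B^+\le\mu_n\xi_n^2+o(\gamma v_n^2),\qquad
S^+-S_{\mu_n}(x_n)=-\gamma v_n^2+o\big(\gamma(v_n^2+\xi_n^2)\big).
$$
Rejection means $F_n^+-F_n(x_n)>-c\gamma(v_n^2+\xi_n^2)$. Since $B_{\mu_n}\ge0$, $c<1$ and $\mu_n\le\gamma/a_0$, it follows that
$$
\xi_n\gtrsim v_n\gtrsim y_n^m .
$$
Now apply (B.7) to the accepted step. Its error term is $o(\gamma_n\xi_n)$, so
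$$
\mu_{n+1}\xi_{n+1}\le(\mu_n-\gamma_n/2)_+\,\xi_n .
$$
Thus each ordinary step multiplies $\xi_n$ by at most a fixed factor less than one. Since $y_n^m\lesssim\xi_n\le1$ at ordinary indices, any string of consecutive ordinary indices in $[N,2N)$ has length $O(\log N)$.

A long index has $\gamma_n\xi_n^2\gtrsim y_n^{2j}$. By (B.6), the number of long indices in $[N,2N)$ is
$$
O(\mu_Ny_N^{-2j})=O(N^{m/(k\alpha)})=o(N/\log N).
$$
So the number of full indices in $[N,2N)$ is $\gtrsim N/\log N$. Their contribution to $\sum\gamma_ny_n^m$ is $\gtrsim N^{1-m/(k\alpha)}/\log N\to\infty$. This proves the claim.

**Step 5: the closed zone forces short steps.** For a large integer $l$, let $[N,N']$ be the window of indices with
$$
\Gamma\rho^{l+2/3}\le\mu_n\le\Gamma\rho^{l+1/3}.
$$
Then $N'=O(N)$, and $\mu_{N'}/\mu_N\to\rho^{1/3}$ as $l\to\infty$. We claim that *if all trial points lie in the closed zone for all large $n$, then*
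$$
\sum_{n=N}^{N'}\gamma_n=O(N\mu_N).\tag{B.8}
$$

We first show that $v_n$ grows by at most a constant factor per step. Put $G_n:=\partial_yF_n(x_n)$, $T_n:=|\partial_tP(t_n,y_n)|$ and $Q_n:=G_n+T_n$. In the closed zone, $v_n\asymp|G_n|+T_n$. Three effects change $Q_n$ in one iteration.

- The move in $y$ changes $V'_{\mu_n}$ by $-\ell_n\gamma_nG_n$, where $\ell_n=(k^2/2+o(1))y_n^{k-2}$ because $z_n\to1/2$.
- The change of $\mu$ adds $\omega_n:=ky_{n+1}^{2k-1}(\mu_{n+1}^{-1}-\mu_n^{-1})\asymp y_n^{k-1}/n$.
- By (5), (9) and $m>k$, the gradient of $P$ changes by $o(\ell_n)\gamma_n(|G_n|+T_n)$.

Since $G_n+(|G_n|+T_n)/4\le Q_n+|Q_n|/4$, we get
$$
Q_{n+1}\ge Q_n-\ell_n\gamma_n\big(Q_n+|Q_n|/4\big)+\omega_n.
$$
Here $\ell_n\gamma_n\to0$ and $\ell_n\gamma_n\gtrsim n^{-(2k-2)/(k\alpha)}$, with exponent $(2k-2)/(k\alpha)<1$. If $Q_n<0$ for all large $n$, then
$$
|Q_{n+1}|\le(1-\tfrac34\ell_n\gamma_n)|Q_n|-\omega_n .
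$$
This would make $|Q_n|$ decay faster than every power of $n$ while $|Q_n|\ge\omega_n$, which is impossible. Hence $Q_n\ge0$ at some large index, and $Q_{n+1}\ge\omega_n$ from then on. Thus $v_n\gtrsim\omega_n$. The same three effects give $v_{n+1}\lesssim v_n+\omega_n$, so $v_{n+1}\le C_1v_n$ for some $C_1\ge1$.

Next, put $a_n:=\gamma_n/\mu_n$ and $q_n:=\xi_n/v_n$. By (B.3) and (B.5), $q_n>0$ and $u_{n+1}=(1-a_n)u_n$. Therefore
$$
q_{n+1}\ge|1-a_n|\,q_n/C_1.\tag{B.9}
$$
For a trial step $\gamma=a\mu_n$, equations (6) and (7) give
$$
F_n^+-F_n(x_n)\le-\gamma\big[(1+o(1))v_n^2+(1-a/2)\xi_n^2\big].
$$
Equality holds for the accepted step, because $|u_{n+1}|\le\mu_n$. Every trial with $a\le(1-c)/q_n^2$ thus satisfies (2), while the accepted one makes the bracket nonnegative. Hence
$$
\min\Big\{\frac{\Gamma}{\mu_n},\frac{\rho(1-c)}{q_n^2}\Big\}\le a_n\le2+\frac4{q_n^2}.\tag{B.10}
$$
By (B.9) and (B.10), there is $\bar q>0$ such that, for large $n$,
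$$
q_n\le\bar q\quad\Longrightarrow\quad q_{n+1}\ge2q_n.\tag{B.11}
$$
So $q_n$ exceeds $\bar q$ at some large index. From then on, induction with (B.2), (B.9) and (B.11) gives $q_n\ge\bar q\,n^{-2}/C_1$.

It follows from (B.11) that $q_n$ exceeds $\bar q$ within the first $O(\log N)$ indices of the window. Throughout the window, $|1-a_n|\ge1-\rho^{1/3}$, because $\gamma_n/\Gamma$ is an integer power of $\rho$. By (B.9) and (B.11), $q_n\ge(1-\rho^{1/3})\bar q/C_1$ for the rest of the window. There $a_n=O(1)$ by (B.10). The sum in (B.8) is therefore $O(\log N+N\mu_N)=O(N\mu_N)$, as claimed.

**Step 6: $t_n$ is unbounded above.** Off the ramp, (5), Young's inequality and $2j=k+m$ give
$$
-\partial_tF_n(x_n)\ge\tfrac12y_n^m-C_0\xi_ny_n^{j-1}\ge\tfrac14y_n^m-C_0^2\xi_n^2y_n^{k-2}.
$$
Suppose no iterate with index in $[n,n')$ lies on the ramp. Then (9), (B.4) and (B.6) yield, for some $c_1>0$ and uniformly in $n'$,
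$$
t_{n'}-t_n\ge c_1\sum_{n\le i<n'}\gamma_iy_i^m-o(y_n).\tag{B.12}
$$
Assume now that $\sup t_n<\infty$. There are two cases.

*The ramp is visited finitely often.* By (B.12), $\sum\gamma_ny_n^m<\infty$, the sequence $t_n$ has a finite limit $t_\infty$, and $t_n\le t_\infty+o(y_n)$. After an integer shift, $t_\infty\in(0,1]$. By Lemma IV.1(a), all late trial points lie in the open zone. This contradicts Step 4.

*The ramp is visited infinitely often.* Let $n<n'$ be consecutive late visits, and let $n<i\le n'$. Lemma IV.1(a) and (B.12) give
$$
t_n-o(y_n)\le t_i\le t_{n'}+o(y_i).
$$
The integer part of $t_n$ is therefore nondecreasing along late visits. It is eventually constant, say zero. By (B.4), $y_i\le(1+o(1))y_n$ and $y_{n'}\le(1+o(1))y_i$. Thus, for all large $i$,
$$
3-o(1)\le t_i/y_i\le3+\nu+o(1).\tag{B.13}
$$
All late trial points now lie in the closed zone, where $|\partial_tF_n|=O(y^{m-1})$. For the windows of Step 5, (B.8) and (B.1) give
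$$
|t_{N'}-t_N|\lesssim N\mu_Ny_N^{m-1}\asymp y_N^{\,m+k-k\alpha-1}=o(y_N).
$$
Since $y_N/y_{N'}\to\rho^{-1/(3k)}$, we obtain
$$
\liminf_{l\to\infty}t_{N'}/y_{N'}\ge3\rho^{-1/(3k)}>3+\nu,
$$
which contradicts (B.13).

Hence $\sup t_n=\infty$. By Lemma IV.1 and (B.5), the run is bounded and its cluster set is $\{(p,0,0):\|p\|=\lim\|p_n\|\}$. On this circle $F=0=\min F$. ∎

## Appendix C: Proof of Theorem III.2

Choose $\Lambda\in(1,2]$ such that $\mu_n\le\mu_{n-1}/\Lambda$ infinitely often. Choose $\delta\in(0,1/8)$ so small that, with $\zeta:=(1+4\delta)/(1-4\delta)$,
$$
(3/\zeta-\delta)(\Lambda/\zeta)^{1/3}>(3+\delta)\zeta.\tag{C.1}
$$
Use the reduced instance with $k=m=3$, $\nu=\delta$ and $C_0\varepsilon\le\delta^2$. Take $U$ from Lemma IV.1, with $\bar\gamma\ge\gamma_{\rm init}$ valid for both rules. It suffices to show that $\sup t_n=\infty$.

In both cases $\sum\gamma_n\mu_n=\infty$. In Case (I) this is the hypothesis. In Case (II), (7) shows that $\nabla F_n$ has Lipschitz constant $O(y_n)\to0$ on the segment of trial points. So $\gamma_n=\gamma_{\rm init}$ for large $n$.

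By (8), $y$ increases if $z_n<1/2-\delta$ and decreases if $z_n>1/2+\delta$. Since $y_n\to0$, we have $z_n\ge1/2-\delta$ infinitely often. As $y_{n+1}/y_n\to1$ and $\mu_n$ is nonincreasing, it follows that for large $n$ and all $i\ge n$,
$$
z_n\ge\tfrac12-2\delta,\qquad y_i^3\le\max\{y_n^3,(\tfrac12+2\delta)\mu_n\}\le\zeta y_n^3.\tag{C.2}
$$

Assume $\sup t_n<\infty$. Off the ramp, (9) and (C.2) give $t_{n+1}-t_n\gtrsim\gamma_n\mu_n$. Hence the ramp is visited infinitely often. For consecutive visits $n<n'$ and $n<i\le n'$, we have $t_n-o(y_n)\le t_i\le t_{n'}$. As in Step 6, the integer part stabilizes, say at zero. By (C.2), for all large $i$,
$$
3/\zeta-o(1)\le t_i/y_i\le(3+\delta)\zeta.\tag{C.3}
$$

Now take a large $n$ with $\mu_n\le\mu_{n-1}/\Lambda$. Then $z_n\ge\Lambda(1/2-2\delta-o(1))$. Let $n'\ge n$ be the first index with $z_{n'}<1/2+2\delta$ or $y_{n'}\le y_n/2$. It exists because $y_i\to0$. In either event,
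$$
(y_{n'}/y_n)^3\le\zeta/\Lambda+o(1).
$$
For $n\le i<n'$, equation (8) gives $y_i-y_{i+1}\ge\delta\gamma_iy_i^2$, while (5) and (9) give $|t_{i+1}-t_i|\le\delta^2\gamma_iy_i^2$. Summing, $|t_{n'}-t_n|\le\delta y_n$. Therefore
$$
t_{n'}/y_{n'}\ge(3/\zeta-\delta)(\Lambda/\zeta)^{1/3}-o(1).
$$
By (C.1), this contradicts (C.3). ∎

## Appendix D: Proof of Theorem III.3

After subtracting a constant from $h$, we may assume $E_n\searrow0$. Put $f(x,\mu):=F^{\langle\mu\rangle}(x)+\phi(x)$ and $R:=\sup\|x_n\|$. The function $f$ and its subdifferential $\partial_xf=\nabla F^{\langle\mu\rangle}+\partial\phi$ are semialgebraic.

*A uniform KL inequality.* For small $r>0$, let
$$
\sigma(r):=\inf\{\|w\|:\ w\in\partial_xf(x,\mu),\ \|x\|\le R,\ 0<\mu\le r,\ f(x,\mu)=r\}.
$$
We claim that $\sigma(r)\gtrsim r^\vartheta$ near $0$, for some $\vartheta\in(0,1)$. By semialgebraicity, either $\sigma=\infty$ near $0$, and the claim is trivial, or $\sigma$ is finite near $0$.

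In the latter case we use three standard facts [15]. Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function of one variable is $C^1$ and monotone on some interval $(0,r_0)$. If it is bounded, its derivative is $O(r^{-\vartheta})$ for some $\vartheta\in(0,1)$.

Select a feasible triple $(x(r),\mu(r),w(r))$ with $\|w(r)\|\le\sigma(r)+r$. The function $\mu(r)$ is increasing near $0$, and $f$ is nonincreasing in $\mu$. Hence, for small $r'>r$,
$$
r'-r\le f(x(r'),\mu(r))-f(x(r),\mu(r)).
$$
For any $s\in\partial\phi(x(r))$, the differentiable function $r'\mapsto\phi(x(r'))-\langle s,x(r')\rangle$ is minimal at $r$. So $(\phi\circ x)'(r)=\langle s,x'(r)\rangle$. Dividing the last display by $r'-r$ and letting $r'\searrow r$ gives
$$
1\le\langle w(r),x'(r)\rangle\lesssim(\sigma(r)+r)\,r^{-\vartheta},
$$
which proves the claim.

*Summation.* Put $f_n:=f(x_{n+1},\mu_n)$. By Fact II.1(a) and (2),
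$$
E_{n+1}\le f_n+L_g^2\mu_n\le E_n,
$$
so $f_n\to0$. The optimality condition of (1) provides an element of $\partial_xf(x_{n+1},\mu_n)$ of norm at most $(1+\gamma_nL_{\mu_n})d_n/\gamma_n\lesssim d_n/\gamma_n$. Split the large indices into three classes.

1. If $E_{n+1}\le E_n/2$, then (4) gives $d_n\lesssim\sqrt{E_n}\lesssim\sqrt{E_n}-\sqrt{E_{n+1}}$.
2. If $E_{n+1}>E_n/2$ and $f_n\ge\mu_n$, then $f_n\gtrsim E_n$. The claim gives $d_n/\gamma_n\gtrsim E_n^\vartheta$. By (4), $d_n\lesssim(E_n-E_{n+1})E_n^{-\vartheta}\lesssim E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta}$.
3. In the remaining case, $E_n\lesssim\mu_n$.

The bounds for the first two classes telescope. Let $I_N$ be the set of indices of the third class in $[N,2N)$. Summing (4) from the first element of $I_N$ gives $\sum_{I_N}d_n^2/\gamma_n\lesssim\mu_N$. By the Cauchy–Schwarz inequality,
$$
\sum_{n\in I_N}d_n\lesssim(N\mu_N)^{1/2}\mu_N^{1/2}=\sqrt N\,\mu_N .
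$$
This is summable over $N=1,2,4,\dots$, by Cauchy condensation of $\sum\mu_n/\sqrt n$. Hence $\sum d_n<\infty$, and the limit is stationary by Lemma II.2. ∎
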